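# Statistical Analysis of Networked Control Systems over Unknown One-Dependent Channels: A Threshold at Spectral Radius √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatsis and Pappas showed that the mean-square stability of a networked control system over an unknown i.i.d. packet-dropping channel can be verified from $O(\Delta^{-2})$ channel samples, where $\Delta$ is the stability margin. They left open whether the analysis can be made robust to correlated losses. We study this question for their reset model, with open-loop spectral radius $\rho>1$, and require wrong answers to be unlikely over all stationary one-dependent channels. If $\rho<\sqrt2$, a scalar recursive filter retains the rate $\Delta^{-2}$ on every such channel. For larger $\rho$ this rate is lost even when the true channel is i.i.d. On an i.i.d. channel with small margin, the optimal number of samples is $\Theta(\Delta^{-3})$ if $\rho=\sqrt2$. If $\rho>\sqrt2$, verifying stability takes $e^{\Theta(1/\Delta)}$ samples, and verifying instability is impossible with any number of samples. The last result follows from a construction showing that every i.i.d. channel with loss rate at most $1/2$ is a limit of one-dependent channels whose loss bursts have superexponential tails.

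## 1 Introduction

Stability guarantees for wireless control depend on channel statistics that must be learned from data. Gatsis and Pappas [1] gave a test that reads a record of packet successes and answers 'Stable', 'Unstable' or 'Undetermined'. Over an i.i.d. channel it is wrong with probability at most $\delta$ for every record length. It is correct with probability at least $1-\delta$ after $2\Delta^{-2}\log(1/\delta)$ samples. Their discussion points out that independence is essential and calls for a more robust analysis.

We examine how much of this guarantee survives when neighboring slots may be dependent but slots two or more steps apart are independent. Such channels are called one-dependent. The success rate remains easy to estimate, since every other sample is i.i.d. Stability, however, is governed by long bursts of losses.

Related work for i.i.d. channels or modes treats unknown plants [2], the design of regulators [3] and distributionally robust control [4]. Recent evidence shows that fitted low-order channel models can misjudge the risk of long bursts [5]. On the probabilistic side, a binary one-dependent process is determined by its run probabilities [6, 7], and examples with bounded runs are known [6]. Closest to our argument, Polishchuk and Positselski [8, Ch. 7] showed that the generating function of the run probabilities continues meromorphically to the disk of radius 2. Our test statistic estimates a Möbius transform of that continuation, through an identity that is a special case of [9, Theorem 2.1]. To our knowledge, the quantitative sign property in Lemma 1, the approximation in Theorem 3 and the sample complexities below are new.

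We first derive the stability condition (Section 2). We then give a robust test for $\rho<\sqrt2$ (Section 3) and characterize the optimal number of samples (Section 4). The table summarizes the results. It gives the number of samples, divided by $\log(1/\delta)$, for fixed $\rho$ and small $\Delta$. The true channel is i.i.d., but the test must be safe over all stationary one-dependent channels.

| | $1<\rho<\sqrt2$ | $\rho=\sqrt2$ | $\rho>\sqrt2$ |
|---|---|---|---|
| verifying stability | $\Theta(\Delta^{-2})$ | $\Theta(\Delta^{-3})$ | $e^{\Theta(1/\Delta)}$ |
| verifying instability | $\Theta(\Delta^{-2})$ | $\Theta(\Delta^{-3})$ | impossible |

Thus the rate of [1] extends to one-dependent channels exactly when $\rho<\sqrt2$.

## 2 Model-based Networked Control

As in [1], let $\gamma_k=1$ denote a successful transmission and $\gamma_k=0$ a loss, and consider

$$x_{k+1}=(1-\gamma_k)Ax_k+w_k,\qquad x_0=0. \tag{1}$$

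The noise is i.i.d. and independent of the channel, with mean zero and covariance $W\succ0$. The matrix $A$ is known and has spectral radius $\rho>1$. The system is *stable* if $\sup_k\mathbb E\|x_k\|^2<\infty$, and *unstable* otherwise.

Throughout, a *channel* is a stationary binary process that is one-dependent, meaning that $(\gamma_i)_{i<k}$ is independent of $(\gamma_i)_{i>k}$ for every $k$. Its burst probabilities are $b_0=1$ and $b_k=\mathbb P(\gamma_1=\dots=\gamma_k=0)$.

**Proposition 1.** *For every channel the limit $\lambda=\lim_k b_k^{1/k}$ exists, and $b_k\ge\lambda^{k+1}$ for all $k$. System (1) is stable if and only if $\lambda\rho^2<1$.*

**Proof.** One-dependence gives $b_{i+j+1}\le b_ib_j$. Hence $(b_{k-1})_{k\ge1}$ is submultiplicative, and the first two claims follow from Fekete's lemma. Moreover,
$$\mathbb E\|x_k\|^2=\sum_{i<k}b_i\,\mathrm{Tr}\big(A^iW(A^i)^T\big).$$
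The trace is at least a positive constant times $\rho^{2i}$, and its $i$th root tends to $\rho^2$. This gives the last claim. ∎

We define the margin as $\Delta=|\lambda-\rho^{-2}|$. An i.i.d. channel with success rate $q$ has $\lambda=p:=1-q$, so this agrees with the margin in [1].

A *test* is a possibly randomized map from $N$ consecutive samples to one of the three answers. Fix $\delta\in(0,1/4]$. A test is *safe* if, on every channel, it gives the wrong answer with probability at most $\delta$. The answer 'Undetermined' is neither wrong nor correct.

Let $N^*(q)$ be the least $N$ for which some safe test is correct with probability at least $1-\delta$ on the i.i.d. channel with success rate $q$. The test may be tuned to $q$, which only strengthens lower bounds. We ask two questions:

- When is there a safe test that is efficient on all channels?
- How does $N^*(q)$ depend on $\rho$ and $\Delta$?

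## 3 Sample-based Stability Analysis for Slow Dynamics

Long bursts are rarely observed, so we work with parities instead. Let $s_k=1-2\gamma_k$, which equals $+1$ on a loss. For $0<z<2$ put $u=z/2$ and define

$$\Gamma=\sum_{k\ge0}u^ks_1\cdots s_k,\qquad D=D(z)=1-u\,\mathbb E\Gamma .$$

The variable $\Gamma$ is bounded, and $D$ is continuous in $z$.

**Lemma 1.** *Let $1<z<2$ and $\omega=2-z$. For every channel, $D$ has the same sign (positive, zero or negative) as $1-z\lambda$. Moreover,*

$$|D|\ge\frac{\omega^2}{16}\,|1-z\lambda|,\qquad D\le2[1-z\lambda]_+ . \tag{2}$$

**Proof.** Let $h$ be a finite history of positive probability that ends at slot $0$, possibly the empty one. Put $V(h)=\mathbb E[\Gamma\mid h]$ and $\alpha=\mathbb P(\gamma_1=0\mid h)$. Write $h0$ and $h1$ for the extended histories, shifted to end at slot $0$. Terms with a zero coefficient are omitted below.

We have $\Gamma=1+us_1\Gamma'$, where the shifted sum $\Gamma'$ depends only on slots $2,3,\dots$ and is therefore independent of $h$. Hence
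$$\mathbb E\Gamma=\alpha V(h0)+(1-\alpha)V(h1),\qquad V(h)=1+u\alpha V(h0)-u(1-\alpha)V(h1).$$
Eliminating one term at a time gives

$$V(h)=D+z\alpha V(h0), \tag{3}$$
$$V(h)=2-D-z(1-\alpha)V(h1). \tag{4}$$

*Step 1: the case $z\lambda<1$.* This step holds for all $z\in(0,2)$. Iterating (3) from the empty history gives $\mathbb E\Gamma=D\sum_kb_kz^k$. Therefore $D=(1+u\sum_kb_kz^k)^{-1}$, and $b_k\ge\lambda^{k+1}$ yields $0<D\le2(1-z\lambda)$. By continuity, $D(1/\lambda)=0$ when $\lambda>1/2$.

*Step 2: bounds on $V$.* In Steps 2 and 3 assume that $1<z<2$ and $|D|\le\omega^2/16$. Let $a=\sup V$ and $a'=-\inf V$. Then $a\ge\mathbb E\Gamma=(1-D)/u\ge15/16$.

Suppose that $a'>0$. For every $h$, equations (3) and (4) give
$$z\alpha\ge\max\Big\{\frac{V(h)-D}{a},\frac{D-V(h)}{a'}\Big\},\qquad z(1-\alpha)\ge\max\Big\{\frac{V(h)+D-2}{a'},\frac{2-D-V(h)}{a}\Big\}.$$
Add the first entries and let $V(h)\to a$. Then add the second entries and let $V(h)\to-a'$. We obtain
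$$z\ge1-\frac Da+\frac{a+D-2}{a'},\qquad z\ge1+\frac D{a'}+\frac{2-D+a'}{a}.$$
Multiplying these by $a'$ and $a$ respectively and adding gives $\omega aa'\le D(a'-a)$. So $\min\{a,a'\}\le|D|/\omega\le\omega/16$, and the minimum must be $a'$.

Thus $V\ge-\omega/16$ whether or not $a'>0$. By (4), $V\le2+3\omega/16$.

*Step 3: following a burst.* Let $V_k$ and $\alpha_k=b_{k+1}/b_k$ correspond to the history of $k$ losses. We show by induction that $b_k>0$ and $V_k\ge\omega/2$. This holds for $k=0$.

If it holds for $k$, then (3) shows that $\alpha_k>0$ and $V_{k+1}>0$. Suppose that $V_{k+1}<\omega/2$. Then (3) gives $z\alpha_k>1-\omega/8$, so $z(1-\alpha_k)<1-7\omega/8$. By (4),
$$V_k\ge2-\frac\omega{16}-\Big(1-\frac{7\omega}8\Big)\Big(2+\frac{3\omega}{16}\Big)\ge\frac{3\omega}2 .$$
Now (3) gives $V_{k+1}\ge(V_k-D)/2>\omega/2$, a contradiction.

Consequently $\omega/2\le V_k\le3$ for all $k$, and (3) gives
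$$z^kb_kV_k=V_0\prod_{j<k}(1-D/V_j).$$
Taking $k$th roots, we conclude that

$$1-z\lambda\ \text{ lies between }\ D/3\ \text{ and }\ 2D/\omega. \tag{5}$$

*Step 4: conclusion.* By (5), $D$ has no zero in $(1/\lambda,2)$. It is small just to the right of $1/\lambda$, and so it is negative there by (5). Hence it is negative on the whole interval. Together with Step 1, this proves the sign claim and the second inequality in (2). The first inequality follows from (5) if $|D|\le\omega^2/16$, and from $|1-z\lambda|\le1$ otherwise. ∎

Lemma 1 reduces stability analysis to estimating one mean.

**Algorithm 1** (Stability analysis using one-dependent samples).

*Input:* $z\in(1,2)$, $\delta$, and samples $\gamma_1,\dots,\gamma_N$.

1. Set $u=z/2$ and $y_0=u$. For $t=1,\dots,N$ compute $y_t=u(1+s_ty_{t-1})$.
2. With $\omega=2-z$, compute
$$\hat D=1-\frac1N\sum_{t=1}^Ny_t,\qquad \varepsilon_N=4\sqrt{\frac{\log(1/\delta)}{\omega^3N}}+\frac4{\omega^2N}.$$
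3. Return 'Stable' if $\hat D>\varepsilon_N$, 'Unstable' if $\hat D<-\varepsilon_N$, and 'Undetermined' otherwise.

**Theorem 1 (Sample-based Stability Analysis).** *Let $1<\rho<\sqrt2$. Algorithm 1 with $z=\rho^2$ is safe for every $N$. On every channel with margin $\Delta>0$, it is correct with probability at least $1-\delta$ if*
$$N\ge\frac{2^{16}\log(1/\delta)}{(2-\rho^2)^7\,\Delta^2}.$$

**Proof.** We have $y_t=\sum_{k=0}^tu^{k+1}s_{t-k+1}\cdots s_t$. Hence $|\mathbb E\hat D-D|\le1/(N(1-u)^2)=4/(\omega^2N)$.

For the fluctuations we use Hoeffding's splitting argument [12]. For fixed $k$, the products $s_{t-k+1}\cdots s_t$ are independent within each residue class of $t$ modulo $k+1$. A class with $n$ terms has a centered sum that is sub-Gaussian with parameter $\sqrt n$. By Hölder's inequality, these parameters add under arbitrary dependence. So $\hat D-\mathbb E\hat D$ is sub-Gaussian with parameter at most
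$$N^{-1/2}\sum_ku^{k+1}\sqrt{k+1}\le N^{-1/2}(1-u)^{-3/2}=\sqrt{8/(\omega^3N)}.$$
Each of the events $\hat D>D+\varepsilon_N$ and $\hat D<D-\varepsilon_N$ therefore has probability at most $\delta$.

By Lemma 1, the system is stable exactly when $D>0$, so the test is safe. For the stated $N$ we have $2\varepsilon_N<\omega^2\Delta/16\le|D|$, which proves the second claim. ∎

## 4 Sample Complexity and the Threshold

In this section the true channel is i.i.d., with loss rate $p=1-q$ and law $P$.

### 4.1 Optimal sample sizes

Lower bounds require channels that move $\lambda$ while staying close to $P$. The positivity argument in the next lemma is the standard ratio induction behind the Lovász local lemma; see [11].

**Lemma 2.** *Let $0<p<1$ and $\kappa=p/(1-p)$. Let $c_1,\dots,c_K$ be all nonnegative or all nonpositive, with*
$$\sum_k|c_k|\max\{1,\kappa\}^k\le\frac1{4K},$$
*and put $\theta=\sum_k|c_k|$. There is a channel $Q$ with $\lambda\ge p(1+\theta/2)$ in the nonnegative case and $\lambda\le p(1-\theta/2)$ in the nonpositive case. Its law on $N$ samples satisfies*
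$$\mathrm{KL}(Q_N\|P_N)\le N\sum_kc_k^2\kappa^k.$$

**Proof.** Let $g(0)=1$ and $g(1)=-\kappa$. Under $P$, the variable $g(\gamma_i)$ has mean zero and variance $\kappa$. For an interval $I$ put $g_I=\prod_{i\in I}g(\gamma_i)$. Define $Q_n=L_nP_n$, where
$$L_n=\sum_{\mathcal F}\prod_{I\in\mathcal F}c_{|I|}\,g_I .$$
The sum runs over all families, including the empty one, of subintervals of $\{1,\dots,n\}$ that have length at most $K$ and are pairwise separated by at least one slot.

Averaging over $\gamma_i$ removes the families that cover $i$. What remains is the product of the corresponding sums on the two sides of $i$. This proves consistency, stationarity and one-dependence, provided that $L_n>0$.

With $L_{-1}=L_0=1$, we have
$$\frac{L_n}{L_{n-1}}=1+\sum_{k\le\min\{n,K\}}c_k\,g_{[n-k+1,n]}\,\frac{L_{n-k-1}}{L_{n-1}} .$$
If all earlier consecutive ratios lie within $1/(2K)$ of $1$, then $L_{n-k-1}/L_{n-1}\in[1/2,2]$. The new ratio then also lies within $1/(2K)$ of $1$. This proves positivity.

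On the all-loss word every $g_I$ equals $1$. For $n\ge K$, the ratio is then at least $1+\theta/2$ or at most $1-\theta/2$, according to the sign of the $c_k$. Since $b_n=p^nL_n$ on that word, the bounds on $\lambda$ follow.

Finally, distinct families have distinct unions, so their terms are orthogonal under $P$. Hence
$$\mathbb E_PL_N^2\le\prod_I\big(1+c_{|I|}^2\kappa^{|I|}\big)\le\exp\Big(N\sum_kc_k^2\kappa^k\Big).$$
Jensen's inequality gives $\mathrm{KL}(Q_N\|P_N)\le\log\mathbb E_PL_N^2$. ∎

**Theorem 2 (Sample Complexity).** *Fix $\rho>1$. There are constants $c,C,\Delta_0>0$, depending only on $\rho$, such that the following hold for every $\delta\in(0,1/4]$ and every i.i.d. channel with margin $0<\Delta\le\Delta_0$. Write $n^*=N^*(q)/\log(1/\delta)$.*

1. *If $\rho<\sqrt2$, then $c\Delta^{-2}\le n^*\le C\Delta^{-2}$.*
2. *If $\rho=\sqrt2$, then $c\Delta^{-3}\le n^*\le C\Delta^{-3}$.*
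3. *If $\rho>\sqrt2$ and the system is stable, then $e^{c/\Delta}\le n^*\le e^{C/\Delta}$.*

**Proof.** *Lower bounds.* Suppose that the system is stable over exactly one of $P$ and $Q$. Consider a safe test that is correct under $P$ with probability at least $1-\delta$. It gives the same answer under $Q$ with probability at most $\delta$. By data processing,

$$\mathrm{KL}(Q_N\|P_N)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta. \tag{6}$$

We apply Lemma 2 with $\theta=3\Delta/p$, choosing the sign so that $\lambda$ crosses $\rho^{-2}$.

In case 1 take $K=1$ and $|c_1|=\theta$. The divergence is $O(N\Delta^2)$.

In case 2 take $K=\lfloor1/(64\Delta)\rfloor$ and $|c_k|=\theta/K$. For small $\Delta$ we have $\theta\le8\Delta$ and $\max\{1,\kappa\}^K\le(1+5\Delta)^K\le2$, so the lemma applies. The divergence is at most $2N\theta^2/K=O(N\Delta^3)$.

In case 3 we have $\kappa<1/(\rho^2-1)<1$. Take $K=\lfloor1/(4\theta)\rfloor$ and $c_K=\theta$, with all other $c_k$ zero. Then (6) gives

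$$N^*(q)\ge\frac{(\rho^2-1)^{\lfloor1/(4\theta)\rfloor}}{4\theta^2}\,\log\frac1\delta,\qquad\theta=\frac{3\Delta}p. \tag{7}$$

*Upper bound in case 1.* This is Theorem 1.

*Upper bound in case 2.* Let $\Delta\le1/20$, $z=2-\Delta$ and $u=z/2$. Under $P$ we have $D=1-u/(1-u(2p-1))$. This is at least $2\Delta$ if $p=1/2-\Delta$, and at most $-\Delta$ if $p=1/2+\Delta$. By Lemma 1, every channel with $\lambda\ge1/2$ has $D\le\Delta$, and every channel with $\lambda<1/2$ has $D>0$.

We need a low-variance estimator of $D$. Put $r=\sqrt u$ and $n_0=\lceil1/\Delta\rceil$. Draw an independent integer $J\ge0$ with $\mathbb P(J\ge k)=r^k$. From a block of $n_0+J$ slots compute
$$U=1-u-\frac u{n_0}\sum_{t=1}^{n_0}\sum_{k=1}^Jr^k\,s_t\cdots s_{t+k-1}.$$
On every channel, $\mathbb EU=D$ and $|U|\le5/\Delta$. The last slot of the block is unused, so successive blocks give i.i.d. copies of $U$.

Under $P$, products over disjoint intervals are uncorrelated. Products over overlapping intervals $[i,j]$ and $[i',j']$ have covariance at most $(2\Delta)^{|i-i'|+|j-j'|}$ in absolute value. The absolute row sums of the covariance matrix are therefore at most $2$, which gives
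$$\mathrm{Var}(U\mid J)\le\frac2{n_0(1-u)}\le4.$$
Also $|\mathbb E[U\mid J]|\le1$, so $\mathbb EU^2\le5$.

Let $X=U-\Delta$ if $p<1/2$, and $X=-U$ if $p>1/2$. Under $P$ we have $\mathbb EX\ge\Delta$ and $\mathbb EX^2\le5$. On every channel whose stability status is opposite to that of $P$, we have $\mathbb EX\le0$.

We use a betting test [13] with $\beta=\Delta/20$ and $n=\lceil120\Delta^{-2}\log(1/\delta)\rceil$ blocks. Return the status of $P$ if
$$\prod_{i=1}^n(1+\beta X_i)\ge1/\delta,$$
and return 'Undetermined' otherwise. The factors are positive, so Markov's inequality shows that the test is safe.

Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, we have $\mathbb E_P(1+\beta X)^{-1}\le1-\Delta^2/40$. The test therefore fails under $P$ with probability at most $\delta^{-1}e^{-n\Delta^2/40}\le\delta/2$.

Finally, $\mathbb Ee^{\Delta J/8}\le\mathbb Er^{-J/2}\le2$. So $\sum_iJ_i>16n/\Delta$ has probability at most $e^{-n}\le\delta/2$, and in that event we return 'Undetermined'. The test uses at most $nn_0+16n/\Delta=O(\Delta^{-3}\log(1/\delta))$ samples.

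*Upper bound in case 3.* Let $k=\lceil\log(4/p)/(\rho^2\Delta)\rceil$, so that $p^{k-1}\le\rho^{-2k}/4$. Every channel over which the system is unstable has $b_{k-1}\ge\rho^{-2k}$, by Proposition 1.

Take $n=\lceil12\rho^{2k}\log(1/\delta)\rceil$ blocks of $k$ slots, and count the blocks whose first $k-1$ slots are all losses. The count is binomial with parameters $n$ and $b_{k-1}$. Return 'Stable' if it is at most $n\rho^{-2k}/2$, and 'Undetermined' otherwise. Chernoff's bounds show that this test is safe and is correct under $P$ with probability at least $1-\delta$. It uses $nk\le e^{C/\Delta}\log(1/\delta)$ samples. ∎

The threshold arises because each success multiplies the perturbation in Lemma 2 by $-\kappa$. When $p<1/2$, the perturbation is exponentially small on typical words but has its full effect on bursts.

### 4.2 Verification of instability

Lemma 2 moves $\lambda$ only by $O(1/K)$. We now move it all the way to zero.

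**Theorem 3 (Verification of Instability).** *Consider the i.i.d. channel with success rate $q\in(0,1)$.*

1. *If $q\ge1/2$, then for every $N$ and $\varepsilon>0$ there is a channel with $\lambda=0$ whose law on $N$ samples is within $\varepsilon$ of $P_N$ in total variation.*
2. *If $q\ge1/2$, then for every $A$ and $N$, every safe test returns 'Unstable' under $P$ with probability at most $\delta$. In particular, $N^*(q)=\infty$ whenever the system is unstable.*
3. *If $q<1/2$ and $q<1-\rho^{-2}$, then $N^*(q)<\infty$.*

It is easy to write down burst probabilities with $\lambda=0$. The difficulty is that they must give nonnegative probability to every word, and the next lemma provides this. Its proof uses an invariant cone, a viewpoint on one-dependent processes found in [10]. The factor $1+t$ below suppresses interactions between two long bursts. Between long bursts, the Gaussian factor then acts almost like an exponential.

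**Lemma 3.** *For every $p\in(0,1/2)$ there is $\eta>0$ with the following property. Let $\psi(t)=(1+t)e^{-\eta t^2/2}$. For all $t_1,t_2,\dots>0$, the numbers defined by $Z_0=1$ and*
$$Z_n=\sum_{i=1}^n(-p)^{n-i}\,\psi(t_i+\dots+t_n)\,Z_{i-1}$$
*are positive.*

**Proof.** *Step 1: a system of atoms.* Fix a finite sequence of durations $t_i$. We represent the terms of the sum by atoms, each with a signed mass $m$, an age $a$ and a rank $j$. Start with one atom of mass $1$, age $0$ and rank $0$. Then alternate two operations.

- A *flow* of duration $t=t_n$ multiplies each mass by $\big(1+\frac t{1+a}\big)e^{-\eta at}$. It then adds $t$ to each age and $1$ to each rank.
- A *reflection* multiplies each mass by $-p$ and adds a new atom of age and rank $0$. The mass of the new atom is the total mass $F$ just before the reflection.

The flow multiplier equals $e^{\eta t^2/2}\psi(a+t)/\psi(a)$. So $Z_n$ is a positive multiple of the total mass after the $n$th flow.

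Let $R$ be large, depending only on $p$, and set $\eta=R^{-8}$. A flow is *long* if $t>R^2$ and *short* otherwise. An atom is *old* if it has undergone a long flow and *young* otherwise. Let $t_-$ be the duration of the latest completed long flow, and $t_+$ that of the next one, with value $0$ if there is none. Young atoms have $a\le jR^2$, and old atoms have $a\ge t_->R^2$.

Put $H=\eta t_-$, $H'=\eta t_+$ and $v=m/(1+a)$, and define
$$Y=\sum_{\rm young}m,\quad X=\sum_{\rm old}m,\quad B=\sum_{\rm young}v,\quad T=\sum_{\rm young}ve^{-H'a}.$$
Thus $F=Y+X$. We also track
$$G=F-|X|,\qquad S=\sum_{\rm old}|m|\,\Omega,\quad\text{where }\ \Omega=1+\min\{R,(a-t_-)/R^3\}.$$

*Step 2: the cone.* Let $\mathcal L$ consist of $B$, $B+2X$ and $T$, together with $T+2X$ if $H'\le H$. We say that $(Y,X,B,T)$ *has slack* $\xi\in\mathbb R$ if
$$\xi\le\ell\le2F-\xi\quad\text{for all }\ell\in\mathcal L.$$
The inequalities for $B$ and $B+2X$ then give $F\pm X\ge\xi$, so $Y\ge G\ge\xi$.

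Put $\sigma=1/2-p$. A reflection sends $F$ to $(1-p)F$, $X$ to $-pX$, and each $\ell$ to $F-p\ell$. It therefore has the effect

$$\text{slack }\xi\ \mapsto\ \text{slack }2\sigma F+p\xi,\qquad G\mapsto2\sigma F+pG. \tag{8}$$

Define the *ideal flow* by
$$(Y,X,B,T)\mapsto(Y+tB,\ e^{-Ht}X,\ B,\ e^{-H't}T).$$
It preserves slack $0$, by the following checks.

- The bounds $B,T\ge0$ and $B\le2Y$ persist. So does $T\le2Y$, which is required when $H'\le H$.
- If $X<0$, then $F$ increases, so $B,T\le2F$ persist. Also $|X|$ decays at least as fast as $B$, and at least as fast as $T$ when $H'\le H$. So the lower bounds on $B+2X$ and, when required, $T+2X$ persist.
- If $X\ge0$, those lower bounds are automatic, and $Y\le F$. It only remains to check $T\le2F$ when $H'>H$. This holds because $Y\ge0$, so the new $F$ is at least $e^{-Ht}$ times the old one.

The ideal flow also increases $G=Y+X-|X|$ by at least $tB$.

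*Step 3: the induction hypothesis.* Fix $\mu\in(p/(1-p),1)$ and put
$$M_0=\sigma^{-1}\sum_{j\ge0}(1+j)^2\mu^j,\qquad M=(M_0+1)/\sigma^2.$$
We claim that the following hold initially and after every reflection:

$$F>0,\qquad\text{the state has slack }\sigma F,\qquad|v|\le\mu^jG/\sigma\ \text{ for young atoms},\qquad S\le MG. \tag{9}$$

The initial state satisfies (9). Note that (9) implies $\sigma F\le G\le F$ and $Y,B,T\ge\sigma F$.

Assume (9). Except in $H'$, a prime will denote a value after the next flow, and a superscript $+$ a value after the following reflection. Implied constants depend only on $p$.

*Step 4: a short flow.* For a young atom, $v$ is multiplied by $e^{-\eta at}$, where $\eta at\le j/R^4$. Summing over ranks with (9), we find that $Y'$, $B'$ and $T'$ differ from their ideal values by $O(F/R^2)$. For the old atoms,
$$|X'-e^{-Ht}X|\le\sum_{\rm old}|m|\Big(\frac t{R^2}+\min\{1,\eta t(a-t_-)\}\Big)\le\Big(\frac t{R^2}+\frac1R\Big)S.$$
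All errors are thus $O((1+t)F/R)$.

The ideal value of $G$ is at least $G+\sigma tF\ge\sigma(1+t)F$. So the errors are $O(1/R)$ times this ideal value. It follows that
$$F'\ge G'\ge(1-O(1/R))(1+\sigma t)G>0,$$
and that the state after the flow has slack $-O(F'/R)$.

For large $R$, (8) now gives slack $\sigma F^+$, as well as $G^+\ge2\sigma F'$ and
$$G^+\ge(1-p)G'\ge(p/\mu)(1+\sigma t)G .$$
The new atom has $v=F'\le G^+/\sigma$. Every other young atom gains one rank, and its $|v|$ is multiplied by at most $p$, so its bound persists. Finally, each $\Omega$ grows by at most $1/R$. Hence, for large $R$,
$$S^+\le p(1+t/R^2)(1+1/R)S\le(p/\mu)(1+\sigma t)MG\le MG^+.$$
So (9) persists.

*Step 5: a long flow.* Here $t=t_+$ and $H'=\eta t$. The young atoms acquire total mass
$$\sum_{\rm young}v(1+a+t)e^{-H'a}=tT+Y+O\Big(\eta t\sum_{\rm young}|v|\,a(1+a)\Big)=tT+Y+O(tF/R^4).$$
The old atoms acquire total absolute mass at most $(1+t/R^2)S\le2tMF/R^2$. Thus $F'\ge\sigma(1+t)F/2>0$ for large $R$.

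All atoms are now old, and the new value of $a-t_-$ is the age before the flow. A formerly young atom of rank $j$ has $|m'|\le(1+t)(1+j)|v|$ and $\Omega'\le1+j$. Every other atom has $\Omega'\le1+R$. Hence, for large $R$,
$$S'\le M_0(1+t)F+\frac{2(1+R)tMF}{R^2}\le(M_0+1)(1+t)F\le\frac{2(M_0+1)}\sigma F'.$$

The state is now $(0,F',0,0)$, which has slack $0$ for any new values of $H$ and $H'$. By (8), the reflected state has slack $2\sigma F'$ and $G^+=2\sigma F'$. Therefore $S^+\le MG^+$, and the only young atom has $v=F'\le G^+/\sigma$. So (9) persists.

In both cases $F'>0$, which proves the lemma. ∎

**Proof of Theorem 3.** *Part 1.* First let $p<1/2$, and take $\psi$ from Lemma 3. For $\tau>0$ define
$$b_k=p^k\,\frac{\psi(\tau(k+1))}{\psi(\tau)^{k+1}},\qquad k\ge0.$$

We use the inclusion–exclusion formula of [6, 7] to assign a number $\pi(h)$ to each binary word $h$. Sum over all subsets $E$ of the successes in $h$. For each subset, turn those successes into losses, and take $(-1)^{|E|}$ times the product of $b_k$ over the lengths $k$ of the resulting maximal bursts. Splitting this sum at one success gives
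$$\pi(h0h')+\pi(h1h')=\pi(h)\pi(h').$$
Hence, if $\pi\ge0$, it defines a stationary one-dependent process with burst probabilities $b_k$.

Write $h=0^{k_1}1\,0^{k_2}1\cdots1\,0^{k_n}$ with $k_i\ge0$, and set $t_i=\tau(k_i+1)$. Group the terms by the last success that is not in $E$. This gives the recursion of Lemma 3, and
$$\pi(h)=Z_n\prod_{i=1}^n\frac{p^{k_i}}{\psi(\tau)^{k_i+1}}>0.$$
So the channel exists, and the Gaussian factor gives $\lambda=0$.

As $\tau\to0$, we have $b_k\to p^k$ for every $k$. The law of $N$ samples is a polynomial function of $b_1,\dots,b_N$, so it converges to $P_N$. The case $p=1/2$ follows by first approximating $p$ from below.

*Part 2.* The system is stable over the channels of Part 1. A safe test therefore returns 'Unstable' under $P$ with probability at most $\delta+\varepsilon$, for every $\varepsilon>0$.

*Part 3.* Choose $z$ with $1/p<z<\min\{2,\rho^2\}$. Run Algorithm 1 with this $z$, and replace the answer 'Stable' by 'Undetermined'. Stability implies $z\lambda<1$, so the test is safe. Since $zp>1$, Theorem 1 applied with spectral radius $\sqrt z$ shows that it is correct with probability at least $1-\delta$ for large $N$. ∎

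## 5 Numerical Example

We evaluate the bounds at $\rho=2$, the value used in the simulations of [1], with $\delta=0.01$. The critical success rate is $0.75$.

At $q=0.751$, about $9.2\times10^6$ samples suffice if independence is assumed. By (7), a safe test needs more than $2.7\times10^{13}$ samples.

At $q=0.5$, the i.i.d. test establishes instability from 148 samples. By Theorem 3, no safe test can do so from any number of samples.

## 6 Discussion

Theorem 3 also rules out sequential procedures. If such a procedure has overall error probability at most $\delta$ on every channel, then its truncation at each time $N$ is a safe test. For $q\ge1/2$, it therefore ever returns 'Unstable' with probability at most $\delta$.

The lower bounds apply to every class of processes that contains our channels, including $m$-dependent processes. Theorem 1 also extends to stationary $m$-dependent processes when $\rho^{2m}<2$. Indeed, Proposition 1 holds with $b_k\ge\lambda^{k+m}$. Declaring a block of $m$ slots lost when all its slots are lost then gives a one-dependent channel with rate $\lambda^m$, to which we apply Algorithm 1 with $z=\rho^{2m}$.

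Some questions remain. We have not determined the exact threshold for $m\ge2$, or the constant in the exponent of Theorem 2(3). For $\rho\ge\sqrt2$, our upper bounds concern an i.i.d. true channel and tests tuned to its success rate.

## 7 Conclusions

For the reset model (1), robustness to one-dependent losses preserves the inverse-square sample complexity exactly when $\rho<\sqrt2$. At the threshold, the complexity on i.i.d. channels is inverse-cubic. Above it, verifying stability on an i.i.d. channel takes exponentially many samples in the inverse margin. Instability cannot be verified at all on an i.i.d. channel that delivers at least half of its packets.
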